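# An Oracle Classifier with Distribution-Free Confidence Intervals for its Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kosorok (2011) proposed a penalized linear classifier that is meant to behave as if the optimal decision boundary were known whenever that boundary has positive probability. We construct a classifier that has this oracle property without any of their conditions on the covariates. Under an arbitrarily weak prescribed margin condition it is asymptotically normal, with a covariance that is never larger than theirs and is in general smaller. Its normal and bootstrap intervals for the test error use the whole training set and obey a finite-sample coverage bound valid for every distribution. Two impossibility theorems show that the margin condition cannot be removed altogether, and that the trade-off we obtain between worst-case accuracy and normal approximation is sharp.

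## 1 Introduction

Laber and Murphy (2011) showed that standard confidence intervals for the test error of a linear classifier can fail when the optimal decision boundary carries positive probability. Their remedy bootstraps upper and lower bounds on the error. It is valid under fixed and local alternatives, but it can be conservative. Goldberg and Kosorok (2011), hereafter GK, proposed changing the classifier instead. Their Theorem 3.2 asserts an oracle property and asymptotic normality for a penalized classifier, assuming bounded covariates, a nonsingular covariance and a linear margin condition. They deduce that the standard intervals are consistent at each fixed distribution.

Song et al. (2015) prove an oracle property of this kind in Q-learning with finitely supported covariates, and Goldberg, Song and Kosorok (2013) use adaptive weights to allow continuous covariates. These results also concern a fixed distribution, and pointwise oracle results can conceal poor uniform behavior (Leeb and Pötscher 2008). Sample splitting gives uniform validity, but loses first-order efficiency in the classifier or in the interval (see Rinaldo, Wasserman and G'Sell 2019). Sequential methods treat the optimal value (Luedtke and van der Laan 2016). Cross-validation limit theorems treat the average error of several fitted rules, under stability or locality conditions that can fail for non-regular parametric classifiers (Bayle et al. 2020; Fava 2026).

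We give a single classifier with three properties.

1. It has the oracle property under the usual conditions for convex M-estimation alone.
2. Under any prescribed margin condition, however weak, it has the normal limit of the optimally weighted full-sample oracle estimator.
3. The standard full-sample intervals for its own test error are asymptotically exact, uniformly over all distributions for which the error rate stays away from 0 and 1.

To our knowledge no earlier procedure combines these properties. We also prove that no classifier can be oracle and root-$n$ consistent at every distribution, and we determine how much worst-case accuracy must be given up for the third property.

Section 2 defines the penalty, Section 3 states the results, and Section 4 discusses what remains open. The theorems are proved in the Appendix.

## 2 A Lexicographic Penalty for the Criterion Function

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$ on $\mathbb R^p\times\{-1,1\}$. Write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\Pr$ for probabilities over the training set. The function $\operatorname{sgn}$ takes the values $-1,0,1$. Given a loss $L$, let $\hat\beta_j$ minimize $\mathbb P_jL(X,Y,\beta)$, the average over the first $j$ observations, with $\hat\beta_j=0$ if there is no minimizer. All minimizers are chosen measurably.

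Our asymptotic statements use the following standard assumption.

**(A)** The loss is convex in $\beta$. The risk $PL(X,Y,\beta)$ is finite for all $\beta$ and has a unique minimizer $\beta^*\ne0$, at which it is twice differentiable with positive definite Hessian $H$. A measurable subgradient $g$ satisfies $P\|g(X,Y,\beta)\|^2<\infty$ for all $\beta$ near $\beta^*$.

Put $\Omega=\operatorname{Var}g(X,Y,\beta^*)$ and $\Sigma=H^{-1}\Omega H^{-1}$. Under (A), Niemiro (1992) shows that
$$\hat\beta_n\to_{a.s.}\beta^*,\qquad \sqrt n(\hat\beta_n-\beta^*)\to_d N(0,\Sigma). \tag{1}$$

Define the *oracle subspace* and the *margin function* by
$$V=\{\beta: P(X'\beta^*=0,\ X'\beta\ne0)=0\},\qquad \mu(t)=P(0<|X'\beta^*|\le t\|X\|).$$
The subspace $V$ contains $\beta^*$. It equals $\mathbb R^p$ if the boundary has probability zero, and it equals $\operatorname{span}(\beta^*)$ if the mass on the boundary spans that hyperplane. For every $P$ we have $\mu(t)\to0$ as $t\downarrow0$. GK's boundedness and margin assumptions give $\mu(t)=O(t)$.

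Following GK, we penalize a classifier for failing to put observations on its boundary. Our penalty, however, involves only a few observations and ranks them. Choose integers $1\le m\le k\le n/4$ and a radius $r>0$. Let $B$ be the closed ball of radius $r$ about $\hat\beta_k$. If this ball contains the origin, take instead $B=\{e_1\}$, where $e_1,\dots,e_p$ is the standard basis. Put $\xi_i=X_{k+i}$ and
$$K=\operatorname*{argmin}_{\beta\in B}\ \sum_{i=1}^m2^{-i}\,1\{\xi_i'\beta\ne0\}.$$
Each weight exceeds the sum of the later ones, so $K$ can be computed greedily. Starting from $V_0=\mathbb R^p$, let
$$V_i=\begin{cases}V_{i-1}\cap\xi_i^\perp&\text{if this subspace meets }B,\\ V_{i-1}&\text{otherwise.}\end{cases}$$
Then $K=V_m\cap B$, which is nonempty, compact and convex.

The classifier $\tilde\beta_n$ minimizes over $K$ one of the two full-sample criteria
$$Q_{n1}(\beta)=\mathbb P_nL(X,Y,\beta),\qquad Q_{n2}(\beta)=(\beta-\hat\beta_n)'\hat\Sigma_n^{-1}(\beta-\hat\beta_n),$$
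where $\hat\Sigma_n$ is positive definite. In asymptotic statements about $Q_{n2}$ we assume that $\Omega$ is nonsingular and $\hat\Sigma_n\to_p\Sigma$.

The refit can affect predictions only on the *disagreement region*
$$D=\{x:\operatorname{sgn}(x'\beta)\text{ is not constant over }\beta\in K\}.$$
This notion comes from active learning (Cohn, Atlas and Ladner 1994), and the dimension count used below is familiar in online learning (e.g., Li, Littman and Walsh 2008). We write $P(D)$ for $P(X\in D)$.

**Lemma 2.1.**

(a) *For every $P$ and every loss, $E\,P(D)\le p/m$.*

(b) *Under (A) there are numbers $\rho_j\to0$, not depending on $n,m,k,r$, such that for all $j\le m$,*
$$\Pr(V_j\ne V)\le\Pr(\beta^*\notin B)+j\mu(2r)+\rho_j. \tag{2}$$

*Proof.* (a) Let $D_i$ be the disagreement region of $V_i\cap B$, so that $D_0\supseteq\dots\supseteq D_m=D$. If $\xi_i\in D_{i-1}$, the interval $\{\xi_i'\beta:\beta\in V_{i-1}\cap B\}$ contains both zero and a nonzero number. Hence $\dim V_i=\dim V_{i-1}-1$. This can happen at most $p$ times. Since $\xi_i$ is independent of $D_{i-1}$,
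$$p\ge\sum_{i=1}^m\Pr(\xi_i\in D_{i-1})=\sum_{i=1}^mE\,P(D_{i-1})\ge m\,E\,P(D).$$

(b) Let $V_j^*$ be the orthogonal complement of $\{\xi_i:i\le j,\ \xi_i'\beta^*=0\}$. It contains $V$ almost surely, and it is the kernel of
$$\frac1j\sum_{i\le j}1\{\xi_i'\beta^*=0\}\frac{\xi_i\xi_i'}{1+\|\xi_i\|^2}.$$
By the law of large numbers this matrix converges to one that is positive definite on $V^\perp$. Thus $\rho_j:=\Pr(V_j^*\ne V)\to0$.

Suppose that $\beta^*\in B$ and that no $i\le j$ has $0<|\xi_i'\beta^*|\le2r\|\xi_i\|$. We show by induction that $V_i=V_i^*$ for $i\le j$. If $\xi_i'\beta^*=0$, then $\beta^*\in V_{i-1}^*\cap\xi_i^\perp\cap B$, so the $i$th constraint is imposed. Otherwise $\xi_i^\perp$ misses $B$, because $B$ has diameter at most $2r$, and the constraint is skipped. A union bound gives (2). ∎

## 3 The Classifier, its Properties and their Sharpness

For asymptotic statements we let $m,k,r$ depend on $n$ so that

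**(T)** $\quad m\to\infty,\qquad k/n\to0,\qquad r\to0,\qquad r\sqrt k\to\infty.$

We call a classifier *oracle* if it lies in $V$ with probability tending to one.

**Remark 3.1.** GK state the oracle property with $\operatorname{span}(\beta^*)$ in place of $V$ whenever $P(X'\beta^*=0)>0$. That statement needs the additional hypothesis $V=\operatorname{span}(\beta^*)$.

Indeed, let $X$ be uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$, use squared loss, and let $E(Y\mid X)=X'\beta^*$ with $\beta^*=(0,1/2,t)'$ and $t\in(1/4,1/2)$. Their assumptions hold. A sequence of functions of the training set takes only countably many values. So for all but countably many $t$ it is never a nonzero multiple of $\beta^*$.

Also, the limit in display (5) of their manuscript is one rather than zero, so their Lemma 2.1 is not established for continuous covariates. We do not rely on their results.

Let $F$ be a matrix whose columns form an orthonormal basis of $V$, and set
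$$\Sigma_1=F(F'HF)^{-1}F'\Omega F(F'HF)^{-1}F',\qquad \Sigma_2=F(F'\Sigma^{-1}F)^{-1}F'.$$

**Theorem 3.2.** *Assume (A) and (T), and let $\tilde\beta_n$ minimize $Q_{nj}$ over $K$, where $j\in\{1,2\}$.*

(i) *We have $\tilde\beta_n\to_{a.s.}\beta^*$. With probability tending to one,*
$$\tilde\beta_n\in V,\qquad\|\tilde\beta_n-\beta^*\|\le2r,\qquad P(\operatorname{sgn}X'\tilde\beta_n\ne\operatorname{sgn}X'\beta^*)\le\mu(2r).$$

(ii) *If also $m\mu(2r)\to0$, then $\Pr(V_m=V)\to1$ and*
$$\sqrt n(\tilde\beta_n-\beta^*)\to_dN(0,\Sigma_j).$$

(iii) *If $\Omega$ is nonsingular, then $\Sigma_2\preceq\Sigma$ and $\Sigma_2\preceq\Sigma_1$. Moreover, $\Sigma_1\preceq\Sigma$ holds only if $\Sigma_1=\Sigma_2$.*

Part (i) needs no margin condition. For part (ii), take any function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, and let $m\to\infty$ so slowly that $m\omega(2r)\to0$. This one tuning covers every $P$ with $\mu=O(\omega)$.

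When $V=\mathbb R^p$, both covariances equal $\Sigma$. When $V=\operatorname{span}(v)$ with $\|v\|=1$,
$$\Sigma_1=\frac{v'\Omega v}{(v'Hv)^2}\,vv',\qquad\Sigma_2=\frac{vv'}{v'H\Omega^{-1}Hv}.$$
The first is GK's covariance. By the Cauchy–Schwarz inequality, the second is strictly smaller unless $\Omega v$ is parallel to $Hv$.

We turn to the test error. Let $f_\beta(x,y)=1\{yx'\beta<0\}$, and put
$$\tau(\beta)=Pf_\beta,\qquad\hat\tau(\beta)=\mathbb P_nf_\beta,\qquad\sigma^2=\tau(1-\tau),\qquad\hat\sigma^2=\hat\tau(1-\hat\tau).$$
Let $T_n(\beta)=\sqrt n\{\hat\tau(\beta)-\tau(\beta)\}/\hat\sigma(\beta)$, with $T_n(\beta)=0$ if $\hat\sigma(\beta)=0$. The normal interval for $\tau(\tilde\beta_n)$ is
$$\hat\tau(\tilde\beta_n)\pm z_{1-\gamma/2}\,\hat\sigma(\tilde\beta_n)/\sqrt n.$$

For the bootstrap, resample all $n$ observations and refit over the *same* set $K$ to obtain $\tilde\beta_n^{(b)}$. Let $\hat t_\alpha$ be the conditional $\alpha$-quantile of $\sqrt n(\mathbb P_n^{(b)}-\mathbb P_n)f_{\tilde\beta_n^{(b)}}$. The centered percentile interval is
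$$\big[\hat\tau(\tilde\beta_n)-\hat t_{1-\gamma/2}/\sqrt n,\ \ \hat\tau(\tilde\beta_n)-\hat t_{\gamma/2}/\sqrt n\big].$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every dimension $p$, law $P$ and loss $L$, all $1\le m\le k\le n/4$, and all $r,s>0$,*
$$\sup_t\big|\Pr\{T_n(\tilde\beta_n)\le t\}-\Phi(t)\big|\le\frac Cs\left(\sqrt{\frac{pk}n}+\frac p{\sqrt m}\right)+\Pr\{\sigma(\tilde\beta_n)<s\}. \tag{3}$$
*For every $\gamma\in(0,1)$, the coverage probability of each of the two intervals differs from $1-\gamma$ by at most the right side of (3). These statements hold for any measurable rules $\tilde\beta_n,\tilde\beta_n^{(b)}$ with values in $K$.*

Assumption (A) is not needed here, and $P$ may change arbitrarily with $n$. The last term in (3) accounts for error rates near 0 or 1, where the normal interval fails even for a fixed classifier. It vanishes if $\inf_{\beta\ne0}\sigma(\beta)\ge s$.

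Under (A) and (T), Theorem 3.2(i) and the uniform law of large numbers show that $\sigma(\tilde\beta_n)$ and $\hat\sigma(\tilde\beta_n)$ converge in probability to $\sigma(\beta^*)$. Thus, if $\sigma(\beta^*)>0$, both intervals are consistent. The normal interval is then asymptotically as short as if $\beta^*$ were known and all $n$ observations were test cases.

For example, take $k\asymp n^{2/3}$, $r=n^{-1/3}\log n$ and $m\asymp n^{1/3}/\log^2n$. Then Theorem 3.2(ii) applies under GK's margin condition, and for fixed $p$ and $s$ the first term in (3) is $O(n^{-1/6}\log n)$ uniformly in $P$. Theorems 3.2 and 3.3 hold with the same proofs if boundary points are assigned to class $+1$.

We next ask whether the margin condition in Theorem 3.2(ii) can be dropped. Let $R$ take values in $\mathbb Q\cap[0,1]$, each with positive probability, and let $X=\pm(1,R)'$ with an independent fair sign. For $\theta\in[0,1]$ define $P_\theta$ by
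$$E(Y\mid X)=X'\beta_\theta,\qquad\beta_\theta=(-\theta,1)'/2.$$
The covariates are bounded with nonsingular covariance, and squared loss satisfies (A) with $\beta^*=\beta_\theta$. The boundary has positive probability exactly when $\theta$ is rational, and then $V=\operatorname{span}(\beta_\theta)$.

**Theorem 3.4.** *Let $\check\beta_n$ be any sequence of classifiers, possibly randomized, that is oracle under $P_\theta$ for every rational $\theta$. Then the set of $\theta$ at which $\sqrt n(\check\beta_n-\beta_\theta)=O_p(1)$ is meager. In particular, root-$n$ consistency fails on a dense uncountable set.*

Theorem 3.2 is therefore sharp in two respects. Without a margin condition, the oracle property is compatible with every rate slower than $n^{-1/2}$, since (T) allows $r\sqrt n$ to diverge arbitrarily slowly. It is not compatible with $n^{-1/2}$ itself. Likewise, the oracle property and the normal limit can be had together for any one modulus $\omega$, but not for all moduli at once. The example is inspired by Cover (1973). For related category arguments see Dembo and Peres (1994) and Putter and van Zwet (1996).

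Finally, we ask whether the worst-case accuracy $2r$ can be improved. Fix $p\ge2$ and use squared loss. For a probability vector $q$ on $\{\pm e_1,\dots,\pm e_p\}$, let $U\sim q$, let $Y$ be an independent fair sign, and let $X=YU$. Then
$$\beta_j^*=(q_{e_j}-q_{-e_j})/(q_{e_j}+q_{-e_j}).$$
Let $\mathcal Q$ be the set of these laws for which all $q_u\ge1/(8p)$ and $\beta_j^*\ge1/4$ for $j\ge2$.

**Theorem 3.5.** *Let $a_n\to0$ and $\sqrt n\,a_n\to\infty$. Suppose that classifiers $\check\beta_n$, possibly randomized, satisfy $\sup_{\mathcal Q}\Pr(\|\check\beta_n-\beta^*\|>a_n)\to0$. Then there is $c>0$, depending only on $p$, such that for all large $n$,*
$$\sup_{\mathcal Q}\Pr\{T_n(\check\beta_n)\le0\}\ge\frac12+\frac c{\sqrt n\,a_n}.$$

Letting $\sqrt n\,a_n$ diverge slowly shows that uniform root-$n$ consistency and uniform asymptotic normality of $T_n$ are incompatible on $\mathcal Q$.

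Our classifier matches this bound. Call a class $\mathcal P$ of laws on $\mathbb R^p\times\{-1,1\}$ satisfying (A) *nondegenerate* if:

- $\sqrt n(\hat\beta_n-\beta^*)=O_p(1)$ uniformly over $\mathcal P$;
- $\|\beta^*\|$ and $\inf_{\beta\ne0}\sigma(\beta)$ are bounded away from zero over $\mathcal P$.

The class $\mathcal Q$ is an example.

**Corollary 3.6.** *Let $\mathcal P\supseteq\mathcal Q$ be nondegenerate for squared loss. Let $\sqrt n\,a_n\to\infty$, $a_n=O(n^{-1/3})$ and $0<\delta_n\to0$. Classifiers satisfying*
$$\sup_{\mathcal P}\Pr(\|\check\beta_n-\beta^*\|>a_n)\to0,\qquad\sup_{\mathcal P}\sup_t\big|\Pr\{T_n(\check\beta_n)\le t\}-\Phi(t)\big|=o(\delta_n)$$
*exist if and only if $\sqrt n\,a_n\delta_n\to\infty$. In that case $\tilde\beta_n$ has both properties, with a tuning that satisfies (T) and for which Theorem 3.2(ii) applies whenever $\mu(t)=O(t)$. This last assertion holds for every loss and every nondegenerate class.*

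## 4 Discussion

The oracle property can coexist with uniformly exact inference for the test error. A vanishing fraction of the sample fixes almost all predictions, which makes the intervals valid. Under a margin condition it still leaves enough freedom for the full sample to determine the coefficients to first order. There is no conflict with Leeb and Pötscher (2008): the normal limit of the coefficients is pointwise, while the uniform statement concerns the error of the rule actually chosen.

Some questions remain. We have matched Theorem 3.5, while keeping oracle efficiency, only for $a_n=O(n^{-1/3})$, and we do not claim that the term $p/\sqrt m$ in (3) is optimal. The classifier depends on the order of the observations, and we have not studied its tuning in small samples. It would also be useful to relate Theorem 3.5 to the trade-offs between stability and accuracy studied by Chakraborty, Luo and Barber (2026).

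## A Proofs

*Proof of Theorem 3.2.* (i) By (1) and $\beta^*\ne0$, almost surely $B$ is eventually the ball about $\hat\beta_k$. Then $\|\tilde\beta_n-\hat\beta_k\|\le r$, which gives strong consistency. Since $\hat\beta_k-\beta^*=O_p(k^{-1/2})=o_p(r)$, we have $\Pr(\beta^*\in B)\to1$. On that event $\|\tilde\beta_n-\beta^*\|\le2r$.

For fixed $i$ and large $n$ we have $\tilde\beta_n\in V_m\subseteq V_i$. Hence (2) gives $\limsup_n\Pr(\tilde\beta_n\notin V)\le\rho_i$, and we let $i\to\infty$.

If $\beta\in V$ and $\|\beta-\beta^*\|\le2r$, the signs of $X'\beta$ and $X'\beta^*$ agree almost surely on $\{X'\beta^*=0\}$. They also agree on $\{|X'\beta^*|>2r\|X\|\}$. The remaining set has probability $\mu(2r)$.

(ii) Inequality (2) at index $m$ gives $\Pr(V_m=V)\to1$. Let $\beta_n^\circ$ minimize $Q_{nj}$ over $V$.

For $j=1$, the loss $\alpha\mapsto L(x,y,F\alpha)$ satisfies (A), with Hessian $F'HF$ and subgradient $F'g$. By (1), any measurable choice of minimizer satisfies $\sqrt n(\beta_n^\circ-\beta^*)\to_dN(0,\Sigma_1)$.

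For $j=2$, we have $\beta_n^\circ=\hat\Pi\hat\beta_n$, where
$$\hat\Pi=F(F'\hat\Sigma_n^{-1}F)^{-1}F'\hat\Sigma_n^{-1}\to_p\Pi:=\Sigma_2\Sigma^{-1}.$$
Since $\hat\Pi\beta^*=\beta^*$, the limit law is centered normal with covariance $\Pi\Sigma\Pi'=\Sigma_2$.

In both cases $\|\beta_n^\circ-\hat\beta_k\|=o_p(r)$. With probability tending to one, therefore, $K=V\cap B$ contains $\beta_n^\circ$. On that event $\tilde\beta_n$ is itself a minimizer over $V$, which proves (ii).

(iii) The matrix $\Sigma^{-1/2}\Sigma_2\Sigma^{-1/2}$ is an orthogonal projection, so $\Sigma_2\preceq\Sigma$. Both $\Pi$ and $\Pi_1=F(F'HF)^{-1}F'H$ act as the identity on $V$. Hence
$$\Sigma_1=\Pi_1\Sigma\Pi_1'\succeq\Pi_1\Sigma_2\Pi_1'=\Sigma_2.$$
If $\Sigma_1\preceq\Sigma$, then also $\Sigma_1=\Pi\Sigma_1\Pi'\preceq\Pi\Sigma\Pi'=\Sigma_2$. ∎

The proof of Theorem 3.3 uses two published inequalities. Until the end of that proof, $C$ denotes absolute constants. Probability spaces are completed, so the suprema below are measurable.

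First, the sets $\{yx'\beta<0\}$ have VC dimension at most $p$. Apply Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) with envelope $1_D$. For the empirical process $\mathbb G$ of an i.i.d. sample from any law $\nu$, and any fixed Borel set $D$, they give
$$\Big\|\sup_\beta|\mathbb G(f_\beta1_D)|\Big\|_2\le C\sqrt{p\,\nu(D)}. \tag{4}$$

Second, let $Z_i$ be independent, let $\zeta_i=\zeta_i(Z_i)$ be centered, and suppose that $G=\sum\zeta_i$ has variance one. Let $\Delta$ be a function of the sample, and let $\Delta_i$ be a function of the sample without $Z_i$. Theorem 2.1 of Chen and Shao (2007) gives
$$\sup_t|\Pr(G+\Delta\le t)-\Phi(t)|\le6.1\sum_iE|\zeta_i|^3+E|G\Delta|+\sum_iE|\zeta_i(\Delta-\Delta_i)|. \tag{5}$$

**Lemma A.1.** *Let $\mathbb G$ be the empirical process of $N$ i.i.d. observations $Z_i=(X_i,Y_i)$ from $\nu$. Fix a compact set $K$ with disagreement region $D$, and fix $\bar\beta\in K$ with $\bar\sigma^2=\operatorname{Var}_\nu f_{\bar\beta}>0$. Then every $K$-valued random vector $\beta$, however it depends on the sample, satisfies*
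$$\sup_t|\Pr(\mathbb Gf_\beta\le t)-\Phi(t/\bar\sigma)|\le C\big\{N^{-1/2}+\sqrt{p\,\nu(D)}\big\}/\bar\sigma.$$

*Proof.* Put $d=\nu(D)$ and $S=\sup_{b\in K}|\mathbb G(f_b-f_{\bar\beta})|$. The differences $f_b-f_{\bar\beta}$ vanish off $D$, so (4) gives $\|S\|_2\le C\sqrt{pd}$.

Let $S_i$ be the same supremum with the $i$th centered summand omitted. Then $|S-S_i|\le(1_D(X_i)+d)/\sqrt N$, so $\|S-S_i\|_2\le2\sqrt{d/N}$. Apply (5) with
$$\zeta_i=\frac{f_{\bar\beta}(Z_i)-\nu f_{\bar\beta}}{\bar\sigma\sqrt N},\qquad\Delta=\pm S/\bar\sigma,\qquad\Delta_i=\pm S_i/\bar\sigma.$$
Since $|\zeta_i|\le1/(\bar\sigma\sqrt N)$, the first term is at most $6.1/(\bar\sigma\sqrt N)$. By Cauchy–Schwarz the other two are at most $C\sqrt{pd}/\bar\sigma$ and $2\sqrt d/\bar\sigma$. The lemma follows because $\mathbb Gf_\beta$ lies between $\mathbb Gf_{\bar\beta}-S$ and $\mathbb Gf_{\bar\beta}+S$. ∎

*Proof of Theorem 3.3.* Let $l=k+m$ and $N=n-l\ge n/2$. We condition on the first $l$ observations, which determine $K$ and $D$, and write $\Pr_l$ for the conditional probability. Let $\bar\beta$ be the point of $K$ nearest to $\hat\beta_k$. Put
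$$\bar\sigma=\sigma(\bar\beta),\qquad d=P(D),\qquad M=\sup_\beta|\mathbb G_lf_\beta|,$$
$$\kappa=(\sqrt p+M)\sqrt{l/n}+\sqrt{pd}+1/l,\qquad\epsilon=\kappa/\bar\sigma\in(0,\infty].$$
We show that each conditional error is at most $C\epsilon$. For this we may assume $\epsilon\le1/4$. We repeatedly use the elementary bound $\sup_t|\Phi(at+b)-\Phi(t)|\le C(|a-1|+|b|)$ for $a\in[1/2,2]$.

*Step 1: the unstudentized statistic.* Let $\mathbb P'$ and $\mathbb G'$ be the empirical measure and process of the last $N$ observations. For all $\beta$,
$$\big|\mathbb G_nf_\beta-\sqrt{N/n}\,\mathbb G'f_\beta\big|\le M\sqrt{l/n}.$$
Set $W=\mathbb G_nf_{\tilde\beta_n}/\bar\sigma$. Lemma A.1 applied to $\mathbb G'$ gives
$$\sup_t|{\Pr}_l(W\le t)-\Phi(t)|\le C\epsilon. \tag{6}$$
The same bound holds for $W_0=\mathbb G_nf_{\bar\beta}/\bar\sigma$. By continuity of $\Phi$, it also holds for the events $\{W<t\}$.

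*Step 2: a good event.* Let $\mathcal E$ be the event that
$$|W|\le\sqrt l,\qquad|W_0|\le\sqrt l,\qquad\mathbb P_n(D)\le2d+2l/n.$$
We have $\mathbb P_n(D)\le l/n+\mathbb P'(D)$, and Chebyshev's inequality gives
$${\Pr}_l\{\mathbb P'(D)>2d+l/n\}\le\frac d{N(d+l/n)^2}\le\frac1{2l}.$$
Together with (6), this yields $\Pr_l(\mathcal E^c)\le C\epsilon+C/l\le C\epsilon$.

On $\mathcal E$, for $\beta\in\{\tilde\beta_n,\bar\beta\}$,
$$|\hat\sigma^2(\beta)-\bar\sigma^2|\le|\hat\tau(\beta)-\tau(\bar\beta)|\le\bar\sigma\sqrt{l/n}+d\le\bar\sigma^2(\epsilon+\epsilon^2).$$
Consequently
$$|\hat\sigma(\beta)/\bar\sigma-1|\le2\epsilon. \tag{7}$$

*Step 3: the normal interval.* On $\mathcal E$, (7) places the event $\{T_n(\tilde\beta_n)\le t\}$ between $\{W\le t-2\epsilon|t|\}$ and $\{W\le t+2\epsilon|t|\}$. By (6), the conditional distribution function of $T_n(\tilde\beta_n)$ is uniformly within $C\epsilon$ of $\Phi$. On $\mathcal E$ the interval covers exactly when $|T_n(\tilde\beta_n)|\le z_{1-\gamma/2}$. Its conditional coverage error is therefore at most $C\epsilon$.

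*Step 4: the bootstrap interval.* Condition on the whole sample and apply Lemma A.1 with $\nu=\mathbb P_n$ and sample size $n$. On $\mathcal E$, the bound on $\mathbb P_n(D)$ and (7) show that the bootstrap distribution function is uniformly within $C_1\epsilon$ of $\Phi(\cdot/\bar\sigma)$, for an absolute constant $C_1$. Hence, on $\mathcal E$,
$$\Phi^{-1}(\alpha-C_1\epsilon)\le\hat t_\alpha/\bar\sigma\le\Phi^{-1}(\alpha+C_1\epsilon),$$
where $\Phi^{-1}$ is extended by $\pm\infty$ outside $(0,1)$. These bounds depend only on the first $l$ observations. The interval covers exactly when $\hat t_{\gamma/2}\le\bar\sigma W\le\hat t_{1-\gamma/2}$. By (6), its conditional coverage error is at most $C\epsilon$.

*Step 5: integration.* Each unconditional error is at most
$$E\min(1,C\epsilon)\le2C\,E\kappa/s+\Pr(\bar\sigma<s/2).$$
By (4), $EM\le C\sqrt p$. By Lemma 2.1(a), $E\sqrt d\le\sqrt{p/m}$. Since $m\le l\le2k$, it follows that $E\kappa\le C(\sqrt{pk/n}+p/\sqrt m)$. Finally, $|\sigma^2(\tilde\beta_n)-\bar\sigma^2|\le d$, so
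$$\Pr(\bar\sigma<s/2)\le\Pr\{\sigma(\tilde\beta_n)<s\}+\Pr(\sqrt d>s/2)\le\Pr\{\sigma(\tilde\beta_n)<s\}+\frac2s\sqrt{\frac pm}.\qquad∎$$

*Proof of Theorem 3.4.* The conditional mass function of $Y$ is $(1+yx'\beta_\theta)/2$, and $|x'\beta_\theta|\le1/2$. Hence $\chi^2(P_\theta,P_{\theta_0})\le(\theta-\theta_0)^2/3$. By Cauchy–Schwarz, every event $A$ determined by the sample and the randomization satisfies
$${\Pr}_\theta(A)\le{\Pr}_{\theta_0}(A)^{1/2}\exp\{n(\theta-\theta_0)^2/6\}. \tag{8}$$

For positive integers $M$, let
$$\Theta_M=\big\{\theta:{\Pr}_\theta(\sqrt n\|\check\beta_n-\beta_\theta\|>M)\le1/2\text{ for all }n\big\}.$$
Each probability here is lower semicontinuous in $\theta$, by continuity of the likelihood and Fatou's lemma. Thus $\Theta_M$ is closed. Every point of root-$n$ consistency lies in some $\Theta_M$, so it suffices to show that $\Theta_M$ contains no interval.

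Suppose it does, and choose a rational $\theta_0$ in the interior of that interval. Then $\theta_n=\theta_0+4M/\sqrt n$ lies in $\Theta_M$ for large $n$. The oracle property at $\theta_0$ and (8) give
$${\Pr}_{\theta_n}\{\check\beta_n\in\operatorname{span}(\beta_{\theta_0})\}\to1.$$
The distance from $\beta_{\theta_n}$ to this line is
$$\frac{|\theta_n-\theta_0|}{2\sqrt{1+\theta_0^2}}>\frac M{\sqrt n},$$
which contradicts $\theta_n\in\Theta_M$. The last assertion of the theorem follows from Baire's theorem. ∎

*Proof of Theorem 3.5.* We use the fact that a posterior distribution is unaffected by data-based selection (Dawid 1994). The derivative of a prior weight then enters much as in the van Trees inequality (Gill and Levit 1995). Constants in this proof depend only on $p$.

Write $a=a_n$ and $\theta=\theta(q)=q_{e_1}-q_{-e_1}$, the mean of the first coordinate $U_{(1)}$ of $U$. Define $q^0$ by
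$$q^0_{\pm e_1}=\frac1{2p},\qquad q^0_{e_j}=\frac3{4p},\qquad q^0_{-e_j}=\frac1{4p}\qquad(j\ge2).$$
This point is interior to $\mathcal Q$ in the simplex, and $\theta(q^0)=0$.

Fix a smooth function $w_0\ge0$ on the simplex, supported in $\mathcal Q$ and equal to one near $q^0$. Fix a smooth even function $\psi$ that equals one on $[0,1]$, is nonincreasing on $[1,2]$ and vanishes on $[2,\infty)$. Put $w(q)=\psi(\theta/a)w_0(q)$.

Draw $q$ uniformly from the simplex, and then draw the data. Let $E$ denote the joint expectation and $E_q$ the expectation given $q$. Let $\hat q$ be the empirical law of the vectors $Y_iX_i$, and put
$$\hat\theta=\theta(\hat q),\qquad A=\{u:u'\check\beta_n<0\},\qquad h=1\{\hat q(A)\le q(A)\}-\tfrac12.$$
The event $\hat q(A)\le q(A)$ implies $T_n(\check\beta_n)\le0$. Since $\theta$ has a bounded density, $Ew(q)\le Ca$. It therefore suffices to prove
$$E\{w(q)h\}\ge c/\sqrt n. \tag{9}$$

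*Step 1: expansion of the weight.* Let $\Delta=q-\hat q$ and $I=1\{|\theta|\le2a+2\|\Delta\|\}$. We have $E_q\|\Delta\|^j\le Cn^{-j/2}$ for $0\le j\le4$. If $|\theta|>4a$, then $I\le16\|\Delta\|^2/\theta^2$. Integrating separately over $|\theta|\le4a$ and $|\theta|>4a$ gives, for large $n$,
$$E\{\|\Delta\|^jI\}\le Cn^{-j/2}\Big(a+\frac1{na}\Big)\le Can^{-j/2},\qquad j=0,1,2. \tag{10}$$
When $I=0$, the function $w$ vanishes near the segment joining $q$ and $\hat q$. Its second derivatives are $O(a^{-2})$. Taylor's theorem at $q$ thus gives
$$\big|w(q)-w(\hat q)-a^{-1}\psi'(\theta/a)w_0(q)(\theta-\hat\theta)\big|\le C\big(\|\Delta\|+a^{-2}\|\Delta\|^2\big)I.$$
By (10), the right side has mean $O(a/\sqrt n+1/(na))=o(n^{-1/2})$. Hence
$$E\{w(q)h\}=E\{w(\hat q)h\}+E\big[a^{-1}\psi'(\theta/a)w_0(q)\,E_q\{(\theta-\hat\theta)h\}\big]+o(n^{-1/2}). \tag{11}$$

*Step 2: the first term of (11).* Condition on the data and the randomization. Then $A$ is fixed and $q$ is Dirichlet with parameters $n\hat q_u+1$. If $A$ is empty, then $h=1/2$.

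Otherwise $1\le|A|\le p$. With $x=\hat q(A)$, the variable $q(A)$ has the beta law with parameters $nx+|A|$ and $n(1-x)+2p-|A|$. The conditional probability that $q(A)\ge x$ is therefore
$$\Pr\{\operatorname{Bin}(n+2p-1,x)\le nx+|A|-1\}.$$
If $w(\hat q)>0$, then $x\in[1/(8p),1-1/(8p)]$, and the Berry–Esseen theorem shows that this probability is $1/2+O(n^{-1/2})$ uniformly. Since $w(\hat q)\le CI$, (10) gives
$$E\{w(\hat q)h\}\ge-Ca/\sqrt n.$$

*Step 3: the second term of (11).* Only $q\in\mathcal Q$ with $a<|\theta|<2a$ contribute. For such $q$ and large $n$, every coordinate of $\beta^*$ exceeds $a$ in absolute value. So, with probability tending to one uniformly, $A$ equals
$$A^*=\{-\operatorname{sgn}(\theta)e_1,-e_2,\dots,-e_p\}.$$
By Cauchy–Schwarz, replacing $A$ by $A^*$ changes $E_q\{(\theta-\hat\theta)h\}$ by $o(n^{-1/2})$, uniformly in these $q$.

For a centered normal pair $(G_1,G_2)$ we have $E[G_11\{G_2\ge0\}]=\operatorname{Cov}(G_1,G_2)/\sqrt{2\pi\operatorname{Var}G_2}$. Apply the bivariate central limit theorem and uniform integrability along convergent sequences of such $q$ with $\operatorname{sgn}\theta$ fixed. Since $\mathcal Q$ is compact, we obtain, uniformly,
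$$\sqrt n\,E_q\{(\theta-\hat\theta)h\}=\frac{\operatorname{Cov}_q\{U_{(1)},1_{A^*}(U)\}}{\sqrt{2\pi}\,\sigma(\beta^*)}+o(1).$$
Direct calculation gives
$$-\operatorname{sgn}(\theta)\operatorname{Cov}_q\{U_{(1)},1_{A^*}(U)\}=q_{-\operatorname{sgn}(\theta)e_1}+|\theta|\,q(A^*)\ge\frac1{8p}.$$
Also $\psi'(\theta/a)=-\operatorname{sgn}(\theta)|\psi'(\theta/a)|$. For large $n$, the second term of (11) is therefore at least
$$c\,n^{-1/2}E\{a^{-1}|\psi'(\theta/a)|w_0(q)\}.$$
Under the measure $w_0(q)\,dq$, the density of $\theta$ is bounded below near zero, and $\int|\psi'|=2$. The last expectation is thus bounded away from zero. Since $a\to0$, this and Step 2 prove (9). ∎

*Proof of Corollary 3.6.* Necessity follows from Theorem 3.5. For sufficiency, put $\lambda_n=\sqrt n\,a_n\delta_n\to\infty$, and note that $\delta_n/\sqrt{a_n}=\lambda_n/\sqrt{na_n^3}\to\infty$. Take
$$r=a_n/2,\qquad k=\lceil\sqrt n\,\delta_n/a_n\rceil,\qquad m=\lceil1/(\delta_n\sqrt{a_n})\rceil.$$
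Then
$$kr^2\to\infty,\qquad k=o(n\delta_n^2),\qquad m\delta_n^2\to\infty,\qquad mr\to0.$$
In particular (T) holds, $m\le k\le n/4$ eventually, and $m\mu(2r)\to0$ whenever $\mu(t)=O(t)$.

Nondegeneracy gives $\inf_{\mathcal P}\Pr(\beta^*\in B)\to1$, and $\|\tilde\beta_n-\beta^*\|\le a_n$ on that event. Finally, apply (3) with $s=\inf_{\mathcal P}\inf_{\beta\ne0}\sigma(\beta)$. Its last term is zero because $0\notin K$, and its first term is $o(\delta_n)$. ∎
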